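\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\e}{{\rm e}}

\begin{document}
\title{Time reversal in the neuronal calculus\\ for the auditory pathway}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

Does a neuron emit the same number of spikes when its stimulus is played backwards? We study this question for the two model neurons of Aalto, Reimann and Saksman, with a refractory function $r$ that is non-decreasing and tends to one.

For the refractory neuron we prove that a rising stimulus produces stochastically at least as many spikes as its mirror image. The spikes are counted during the stimulus, and the two trials start from the same state. Neither this state nor the intensity is restricted. For a neuron starting at rest we find an exact formula for the difference. It implies that the mean firing rate is invariant under reversal of all periodic signals if and only if $r$ takes at most two values. If recovery begins no earlier than $\rho_0>0$ and is complete at $\rho_1$, reversal changes the mean firing rate by a factor of at most $1+\lceil\log_2(\rho_1/\rho_0)\rceil$. This constant is optimal for the class of such $r$.

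For the integrate-and-fire neuron starting at rest, the law of the spike count is invariant under reversal of all inputs if and only if there is no relative refractoriness. In that case, for even periodic waveforms, inhibition that leads the excitation gives the same mean firing rate as inhibition that lags by the same amount.

\section{Introduction}

The neuronal calculus of Aalto, Reimann and Saksman \cite{ars} regards a neuron as a map between time dependent densities. It has two building blocks. The refractory neuron fires with intensity $s(t)r(t-x)$, where $s$ is the input and $x$ is the time of the last spike. The integrate-and-fire neuron moves on a finite ladder of states, up with excitation and down with inhibition. For periodic inputs, \cite{ars} shows that the outputs become periodic.

Both neurons are causal, and their output densities are in general not mirrored when the input is. The total number of spikes is a more delicate matter. A signal and its reversal have the same distribution of amplitudes and the same power spectrum. If their spike counts differ, then the neuron has converted the order of events into a rate code. In this paper we determine when this happens, in which direction it goes for monotone stimuli, and how large it can be.

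The main result is that a refractory neuron favours rising over falling input (Theorem \ref{ramp}). Two effects compete here. A falling stimulus is strongest at its onset, when the neuron may be well rested. A rising stimulus is stronger late in each interspike interval, when the neuron has had time to recover. We show that the first effect never outweighs the second, whatever the initial state. The proof runs one spike train forward and an independent one backward, and it exchanges the order of two consecutive waiting times.

For a neuron at rest with only an absolute refractory period the two effects cancel exactly. They also cancel when the neuron spends a fixed time at a constant reduced sensitivity, and no other refractory neuron has this symmetry for all inputs (Theorem \ref{class}). Theorem \ref{size} gives the sharp size of the asymmetry, and Theorem \ref{if} classifies the symmetric integrate-and-fire neurons.

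These are statements about the model. It contains no cochlear filtering and no adaptation, and we do not claim that refractoriness alone explains the asymmetries observed in hearing.

\section{Time reversal in the auditory periphery}

Sounds with exponentially rising and falling envelopes are called ramped and damped. Listeners tell them apart \cite{patterson}, and slowly rising sounds can be judged louder than their reversals \cite{stecker}. Responses to such pairs have been recorded in the cochlear nucleus \cite{pressnitzer} and in the inferior colliculus \cite{neuert}. Models of the periphery have been tested on them numerically, see e.g.\ \cite{lentz}.

The product form of the firing intensity is classical for the auditory nerve \cite{gaumond,johnson}. Vannucci and Teich \cite{vannucci} computed the mean and variance of the count for a fixed dead time and a slowly varying input. Such an approximation uses only the distribution of the input amplitudes, so it cannot see reversal. Recent work on the gain of entrainment, such as \cite{massas}, compares a periodic input with the constant input of the same mean, which is a different comparison from ours.

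Apart from \cite{ars}, the closest mathematical work is that of Deger, Helias, Cardanobile, Atay and Rotter \cite{deger}. They consider a fixed dead time, or a dead time drawn independently after each spike, and they obtain exact responses to steps and periodic inputs from a linear integral equation. Transposing that equation shows that their mean firing rate is invariant under reversal. Thus the invariance of the mean for an absolute refractory period is a short step from \cite{deger}. For time dependent input their random dead time is a different model from a graded refractory function. We know of no earlier proof of an inequality between rising and falling stimuli for the latter, and of no classification of the symmetric cases.

Three standard ideas enter the proofs. The passage between forward and backward spike trains is Siegmund's duality \cite{siegmund}. The description of a spike count as the length of a longest chain is the greedy rule for selecting disjoint intervals; see \cite{jsw} for random intervals. The description of the integrate-and-fire neuron by blocks of inputs is the usual description of Page's cumulative sum scheme \cite{page}.

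Throughout, input densities are bounded, measurable and non-negative. The refractory function $r:[0,\infty)\to[0,1]$ is non-decreasing and right-continuous, with limit $r(\infty)=1$. We put $g=1-r$. The reversal of a density on $[0,T]$ is $\check s(t)=s(T-t)$, and the reversal of a periodic density is $\check s(t)=s(-t)$.

\section{The refractory neuron}

\subsection{Spike counts and the mean firing rate}\label{counts}

The \emph{age} of the neuron is the time since its last spike. Let $N_a(s)$ be the number of spikes in $(0,T]$ when the input is $s$ and the age at time $0$ is $a\in[0,\infty]$. For $a=\infty$ we say that the neuron starts \emph{at rest}.

The neuron can be constructed as follows. Take a Poisson process of intensity $s$, and give each point $t$ an independent mark $\xi(t)\ge0$ with distribution function $r$. The neuron fires at $t$ if its age is at least $\xi(t)$. Call points $t_1<\dots<t_n$ a \emph{chain} if
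$$
t_i-t_{i-1}\ge\xi(t_i),\qquad i=1,\dots,n,\qquad t_0=-a .
$$
The spikes form a chain. By induction, the $i$th spike comes no later than the $i$th point of any chain. Hence $N_a(s)$ is the largest length of a chain. Removing the first point from a chain for $a=\infty$ leaves a chain for every $a$, and no removal is needed if the first Poisson point has mark at most $a$. Therefore
\begin{equation}\label{initial}
0\le N_\infty(s)-N_a(s)\le1,\qquad EN_\infty(s)-EN_a(s)\le g(a).
\end{equation}

Let now $s$ have period $L$. Cutting a chain in two shows that the sequence $EN_\infty(s|_{[0,nL]})$ is subadditive. So the \emph{mean firing rate}
\begin{equation}\label{rate}
\bar q(s)=\lim_{n\to\infty}\frac{EN_a(s|_{[0,nL]})}{nL}
\end{equation}
exists and is independent of $a$. It is the average over a period of the limiting output density $q$ of \cite{ars}.

Conversely, the mean count for a stimulus $s$ on $[0,T]$ can be recovered from periodic signals. Extend $s$ by zero to $[0,L)$ and let $s_L$ be the periodic repetition. Every copy of the stimulus begins at age at least $L-T$, so \eqref{initial} gives
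\begin{equation}\label{pauses}
\lim_{L\to\infty}L\,\bar q(s_L)=EN_\infty(s).
\end{equation}

\subsection{Rising and falling stimuli}

\begin{theorem}\label{ramp}
Let $s$ be non-decreasing on $[0,T]$. Then for every initial age $a\in[0,\infty]$ and every $n\ge1$,
$$
P\big(N_a(s)\ge n\big)\ \ge\ P\big(N_a(\check s)\ge n\big).
$$
\end{theorem}

We prove this in Appendix 1. Averaging over $a$ gives the same inequality for any law of the initial age that is common to both trials. In particular, the neuron may be in equilibrium with a spontaneous input $\sigma$ before the onset, and $s$ may contain $\sigma$ as an additive constant. For finite $a$ only the values of $r$ on $[0,a+T]$ matter. After truncating $r$ and rescaling $s$, the theorem therefore covers the unbounded refractory functions allowed in \cite{ars}.

For $0\le x\le y\le T$ we shall use the integrals
$$
A(x,y)=\int_x^y s(u)r(u-x)\,du,\qquad A^*(x,y)=\int_x^y s(u)r(y-u)\,du .
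$$
After a spike at $x$, the neuron is silent up to $y$ with probability $\e^{-A(x,y)}$. If we reflect the spike train for $\check s$ by $t\mapsto T-t$, we obtain a train that runs backward through $s$. After a spike at $y$, it is silent down to $x$ with probability $\e^{-A^*(x,y)}$.

Let $dr$ be the law of the marks, including its atom $r(0)$ at the origin. By Fubini's theorem,
\begin{equation}\label{fubini}
A(x,y)=\int_{[0,y-x]}\Big(\int_{x+\xi}^y s\Big)dr(\xi),\qquad
A^*(x,y)=\int_{[0,y-x]}\Big(\int_x^{y-\xi}s\Big)dr(\xi).
\end{equation}
In particular $A\ge A^*$ when $s$ is non-decreasing.

\subsection{An exact formula for the neuron at rest}

Let both trains start at rest. Denote by $p_i(x)$ the density of the $i$th spike of the forward train, and by $p_j^*(y)$ the density of the $j$th spike of the backward train. These are sub-probability densities on $[0,T]$. The instantaneous firing rates $I=\sum_{i\ge1}p_i$ and $I^*=\sum_{j\ge1}p_j^*$ are at most $s$. Set
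$$
W(x,y)=g(y-x)\big(\e^{-A^*(x,y)}-\e^{-A(x,y)}\big).
$$

\begin{theorem}\label{identity}
For every density $s$ on $[0,T]$ and every $n\ge1$,
\begin{equation}\label{tails}
P\big(N_\infty(s)\ge n\big)-P\big(N_\infty(\check s)\ge n\big)
=\sum_{i=1}^{n-1}\iint_{x<y}p_i(x)\,p^*_{n-i}(y)\,W(x,y)\,dx\,dy .
\end{equation}
Consequently
\begin{equation}\label{means}
EN_\infty(s)-EN_\infty(\check s)=\iint_{x<y}I(x)\,I^*(y)\,W(x,y)\,dx\,dy .
\end{equation}
\end{theorem}

\begin{proof}
For $i,j\ge1$ define
$$
H(i,j)=\iint_{x<y}p_i(x)p_j^*(y)\,dx\,dy+\int_0^T\frac{p_i(u)p_j^*(u)}{s(u)}\,du ,
$$
where the last integrand is zero if $s(u)=0$. The spike densities satisfy
\begin{align*}
p_{i+1}(u)&=\int_0^u p_i(x)\,s(u)r(u-x)\e^{-A(x,u)}\,dx,\\
p^*_{j+1}(u)&=\int_u^T p_j^*(y)\,s(u)r(y-u)\e^{-A^*(u,y)}\,dy .
\end{align*}
Insert the first recursion into $H(i+1,j)$. The two terms of $H$ become integrals of $p_i(x)p_j^*(y)$ against $1-\e^{-A(x,y)}$ and $r(y-x)\e^{-A(x,y)}$, respectively. The second recursion acts in the same way on $H(i,j+1)$. Thus
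\begin{align*}
H(i+1,j)&=\iint_{x<y}p_i(x)p_j^*(y)\big(1-g(y-x)\e^{-A(x,y)}\big)\,dx\,dy,\\
H(i,j+1)&=\iint_{x<y}p_i(x)p_j^*(y)\big(1-g(y-x)\e^{-A^*(x,y)}\big)\,dx\,dy .
\end{align*}
The right side of \eqref{tails} therefore telescopes to $H(n,1)-H(1,n)$. Since $p_1^*(y)=s(y)\exp(-\int_y^Ts)$, we have
$$
H(n,1)=\int_0^Tp_n(x)\Big(1-\e^{-\int_x^Ts}+\e^{-\int_x^Ts}\Big)dx=P\big(N_\infty(s)\ge n\big).
$$
Likewise $H(1,n)=P(N_\infty(\check s)\ge n)$. This proves \eqref{tails}. The sum over $n$ converges absolutely because $I,I^*\le s$, and it gives \eqref{means}.
\end{proof}

The standard example in \cite{ars} has $r(u)=0$ for $u<\rho_A$ and $r(u)=1-\e^{-u/\rho_R}$ for $u\ge\rho_A$. If $s$ is strictly increasing, then \eqref{fubini} shows that $W\ge0$, with strict inequality for $y-x>\rho_A$. Starting from rest, this neuron thus has a strictly larger mean count for $s$ than for $\check s$ as soon as $T>\rho_A$.

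\subsection{Periodic signals}\label{periodic}

\begin{theorem}\label{class}
The following properties of $r$ are equivalent.
\begin{enumerate}
\item[\rm(i)] $N_\infty(s)$ and $N_\infty(\check s)$ have the same law for every $T$ and every density $s$ on $[0,T]$.
\item[\rm(ii)] $\bar q(s)=\bar q(\check s)$ for every periodic density $s$, of any period.
\item[\rm(iii)] There are $c\in[0,1)$ and $\rho\ge0$ such that $r=c$ on $[0,\rho)$ and $r=1$ on $[\rho,\infty)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix 2. Note that (iii) includes neurons with relative refractoriness, namely those with $c>0$ and $\rho>0$.

Suppose that $r=1$ on $[\rho_1,\infty)$ and that a rising stimulus is repeated with silent pauses of length at least $\rho_1$. Then each repetition finds the neuron at rest, and Theorem \ref{ramp} gives $\bar q(s)\ge\bar q(\check s)$. Without the pauses, the two signals can begin their periods with different laws of the age, and the inequality can fail. We show in Appendix 2 that it fails for a weak sawtooth and a suitable $r$ whose recovery time is between $5/7$ of a period and a full period.

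\subsection{The size of the asymmetry}

\begin{theorem}\label{size}
Let $0<\rho_0\le\rho_1<\infty$ and put
$$
\kappa=1+\big\lceil\log_2(\rho_1/\rho_0)\big\rceil .
$$
If $r=0$ on $[0,\rho_0)$ and $r=1$ on $[\rho_1,\infty)$, then for every density $s$ on $[0,T]$ the two counts can be coupled so that
$$
\kappa^{-1}N_\infty(\check s)\le N_\infty(s)\le\kappa\,N_\infty(\check s).
$$
For every periodic density, $\kappa^{-1}\bar q(\check s)\le\bar q(s)\le\kappa\,\bar q(\check s)$.

The supremum of $EN_\infty(s)/EN_\infty(\check s)$ over all such $r$ and all non-zero $s$ equals $\kappa$, and it is approached by exponentially rising stimuli. The corresponding supremum of $\bar q(s)/\bar q(\check s)$ also equals $\kappa$.
\end{theorem}

The proof is in Appendix 3. In particular, no bound on the ratio holds for all refractory functions at once.

\section{The integrate-and-fire neuron}

\subsection{Reversal of excitation and inhibition}

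This neuron has states $1,\dots,K$, with $K\ge2$, and receives independent Poisson inputs of densities $s_+$ and $s_-$. An inhibitory input sends state $i$ to $\min(i+1,K)$. An excitatory input sends $i$ to $i-1$ if $i>1$; in state $1$ it causes a spike and a reset to $K$. Refractoriness is included as in \cite{ars}: after a spike at $x$, both densities are multiplied by $r(t-x)$. The neuron is at rest if it is in state $K$ and has infinite age. Let $N(s_+,s_-)$ be the number of spikes in $(0,T]$ when it starts at rest.

\begin{theorem}\label{if}
For each $K\ge2$ the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $N(s_+,s_-)$ and $N(\check s_+,\check s_-)$ have the same law for every $T$ and all densities $s_+,s_-$ on $[0,T]$.
\item[\rm(ii)] $EN(s,0)=EN(\check s,0)$ for every $T$ and every density $s$ on $[0,T]$.
\item[\rm(iii)] $r$ is the indicator function of $[\rho,\infty)$ for some $\rho\ge0$.
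\end{enumerate}
\end{theorem}

This is proved in Appendix 2. The case $\rho=0$ is the Markov chain model of \cite{ars}. The refractory neuron can be viewed as the case $K=1$ without inhibition, so the symmetric family with $c>0$ in Theorem \ref{class} is special to a threshold of one input.

\subsection{The periodic case}

\begin{cor}\label{delay}
Let $r$ be as in Theorem \ref{if}\,{\rm(iii)}, and let $s_+,s_-$ have a common period. Then the mean firing rate exists, does not depend on the initial state or age, and is unchanged when both inputs are reversed. In particular, if $f$ and $h$ are even densities with a common period, then the mean firing rate for
$$
s_+(t)=f(t),\qquad s_-(t)=h(t-\tau)
$$
is an even function of the delay $\tau$.
\end{cor}

For example, suppose that such a neuron receives sinusoidally modulated excitation from one ear and inhibition of the same frequency from the other. Its mean firing rate cannot reveal which of the two inputs is leading on arrival. This holds for every threshold, intensity and modulation depth.

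\section{Proofs for the theorems}

\section*{Appendix 1}

Here we prove Theorem \ref{ramp}. Let $s$ be non-decreasing and put $k(u)=r(a+u)$, so that $k=1$ if $a=\infty$. The first spikes of the two trains are governed by
$$
B(x,y)=\int_x^ys(u)k(u-x)\,du,\qquad B^*(x,y)=\int_x^ys(u)k(y-u)\,du .
$$
Formula \eqref{fubini} holds for $B,B^*$ with $k$ in place of $r$. It shows that
$$
A\ge A^*,\qquad B\ge B^* .
$$
It also shows that all four functions are Lipschitz, non-increasing in $x$, non-decreasing in $y$, and zero for $x=y$. Derivatives below are taken almost everywhere.

\subsection*{Forward and backward steps}

Let $\Lambda$ be one of these four functions. A \emph{forward $\Lambda$-step} from $x$ leads to a random point $X\in[x,T]\cup\{+\infty\}$, and a \emph{backward $\Lambda$-step} from $y$ leads to a random point $Y\in[0,y]\cup\{-\infty\}$. Their laws are defined by
\begin{equation}\label{dual}
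P_x(X\le y)=1-\e^{-\Lambda(x,y)}=P_y(Y\ge x),\qquad 0\le x\le y\le T .
\end{equation}
The points $\pm\infty$ are absorbing. For $x>y$ both probabilities are zero.

Given $\Lambda_1,\dots,\Lambda_n$, let $X_i$ be the position after the forward steps $\Lambda_1,\dots,\Lambda_i$ from $X_0=x$. Independently, let $Y_j$ be the position after the backward steps $\Lambda_n,\dots,\Lambda_{n-j+1}$ from $Y_0=y$. Conditioning on $X_i$ and $Y_{n-i-1}$ and using \eqref{dual} gives
$$
P(X_{i+1}\le Y_{n-i-1})=P(X_i\le Y_{n-i}).
$$
We denote this common value by $[\Lambda_1,\dots,\Lambda_n](x,y)$; it is zero for $x>y$. For $i+j<n$, conditioning on $X_i$ and $Y_j$ yields
$$
[\Lambda_1,\dots,\Lambda_n](x,y)=E\Big([\Lambda_{i+1},\dots,\Lambda_{n-j}](X_i,Y_j)\Big).
$$
Consequently, an inequality between two brackets that holds for all $x,y$ remains true when the same steps are added to both, on the left and on the right.

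In this notation, with $n$ entries in each bracket,
\begin{equation}\label{brackets}
\begin{aligned}
P\big(N_a(s)\ge n\big)&=[B,A,\dots,A](0,T),\\
P\big(N_a(\check s)\ge n\big)&=[A^*,\dots,A^*,B^*](0,T).
\end{aligned}
\end{equation}
We have to carry the exceptional step from one end to the other.

\subsection*{Exchanging two steps}

\begin{lemma}\label{exchange}
If $s$ is non-decreasing, then $[B,A](x,y)\ge[A^*,B](x,y)$ for all $x,y$.
\end{lemma}

\begin{proof}
Restricting $s$ to $[x,y]$ and translating, we may assume $(x,y)=(0,T)$. We omit this argument from the brackets. Put
$$
\alpha(u)=\partial_uB(0,u)=s(u)k(u),\qquad \beta(v)=-\partial_vB(v,T)\ge0 .
$$
Conditioning on the $B$-step, taken forward in the first line and backward in the second, gives
\begin{align}
1-[B,\Lambda]&=\e^{-B(0,T)}+\int_0^T\alpha(u)\,\e^{-B(0,u)-\Lambda(u,T)}\,du,\label{first}\\
1-[\Lambda,B]&=\e^{-B(0,T)}+\int_0^T\beta(v)\,\e^{-\Lambda(0,v)-B(v,T)}\,dv.\label{last}
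\end{align}
We compare both sides of the lemma with $[B,B]$. Let
$$
\Delta=\{(u,v):0<u<v<T,\ v-u<a\}
$$
and
\begin{align*}
\Phi(u,v)&=B(0,u)+A(u,v)+B(v,T),\\
\Phi^*(u,v)&=B(0,u)+A^*(u,v)+B(v,T)\le\Phi(u,v).
\end{align*}

Fix $u$. At $v=u$ the function $\Phi$ equals $B(0,u)+B(u,T)$. At $v=\min(u+a,T)$ it equals $B(0,u)+A(u,T)$, because $k(t-u-a)=r(t-u)$. Use \eqref{first} with $\Lambda=A$ and $\Lambda=B$, and integrate $\partial_v\e^{-\Phi}$ between these two values of $v$. The result is
\begin{equation}\label{left}
[B,B]-[B,A]=\iint_\Delta\alpha(u)\big(\beta(v)-s(v)r(v-u)\big)\e^{-\Phi(u,v)}\,du\,dv .
\end{equation}

Next fix $v$. At $u=v$ the function $\Phi^*$ equals $B(0,v)+B(v,T)$. At $u=\max(v-a,0)$ we have
$$
\Phi^*(u,v)\ge B^*(0,u)+A^*(u,v)+B(v,T)=A^*(0,v)+B(v,T).
$$
Use \eqref{last} with $\Lambda=A^*$ and $\Lambda=B$, and integrate $\partial_u\e^{-\Phi^*}$. This gives
\begin{equation}\label{right}
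[B,B]-[A^*,B]\ge\iint_\Delta\beta(v)\big(\alpha(u)-s(u)r(v-u)\big)\e^{-\Phi^*(u,v)}\,du\,dv .
\end{equation}
On $\Delta$ we have $k(u)\ge r(v-u)$, so the integrand is non-negative. The inequality therefore persists when $\Phi^*$ is replaced by $\Phi$. After this replacement we subtract \eqref{left}. The terms containing $\alpha(u)\beta(v)$ cancel, and with $w=v-u$ we obtain
$$
[B,A]-[A^*,B]\ge\int_0^{\min(a,T)}r(w)J(w)\,dw,
$$
where
$$
J(w)=\int_0^{T-w}s(u)\big(s(u+w)k(u)-\beta(u+w)\big)\e^{-\Phi(u,u+w)}\,du .
$$

It remains to prove $J(w)\ge0$ for $0<w<\min(a,T)$. For $0\le u\le T-w$ set
\begin{align*}
\mu(u)&=B(w,T)-B(w,u+w)-B(u+w,T)\\
&=\int_{u+w}^Ts(t)\big(k(t-w)-k(t-w-u)\big)\,dt .
\end{align*}
Then $\mu\ge0$, $\mu(0)=\mu(T-w)=0$, and
$$
\mu'(u)=\beta(u+w)-s(u+w)k(u).
$$
Write $-\Phi(u,u+w)=\mu(u)+\psi(u)$, so that
$$
\psi(u)=B(w,u+w)-B(0,u)-A(u,u+w)-B(w,T).
$$
By \eqref{fubini} and the monotonicity of $s$,
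\begin{align*}
\psi'(u)&=\big(s(u+w)-s(u)\big)k(u)-\int_{[0,w]}\big(s(u+w)-s(u+\xi)\big)\,dr(\xi)\\
&\ge\big(s(u+w)-s(u)\big)\big(k(u)-r(w)\big)\ \ge\ 0,
\end{align*}
where the last step uses $w<a$. Thus $\varphi=s\,\e^{\psi}$ is bounded and non-decreasing. Since $\e^\mu-1$ is non-negative and vanishes at both endpoints, integration by parts gives
$$
J(w)=-\int_0^{T-w}\varphi(u)\,\big(\e^{\mu(u)}-1\big)'\,du=\int_0^{T-w}\big(\e^{\mu(u)}-1\big)\,d\varphi(u)\ge0 .
$$
This proves the lemma.
\end{proof}

Apply the lemma $n-1$ times and then use $B\ge B^*$:
$$
[B,A,\dots,A]\ge[A^*,B,A,\dots,A]\ge\dots\ge[A^*,\dots,A^*,B]\ge[A^*,\dots,A^*,B^*].
$$
In view of \eqref{brackets}, this is Theorem \ref{ramp}.\qed

\section*{Appendix 2}

The necessity parts of the two classifications come from weak signals. We use the following form of polarization. Suppose that $F$ is bounded and measurable and that
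\begin{equation}\label{polar}
\int_{0<t_1<\dots<t_n<T}F(t_1,\dots,t_n)\,s(t_1)\cdots s(t_n)\,dt=0
\end{equation}
for every density $s$. Then $F=0$ almost everywhere. To see this, take $s=\sum_{i=1}^nc_i\chi_{U_i}$ with intervals $U_i$ and constants $c_i\ge0$. The coefficient of $c_1\cdots c_n$ is the integral of the symmetric extension of $F$ over the arbitrary box $U_1\times\dots\times U_n$, and it must vanish.

\subsection*{The refractory neuron}

For a neuron starting at rest, $I(t)$ is $s(t)$ times the expectation of $r$ at the current age. The last spike before $t$, if there is one, is a Poisson point. Hence
$$
0\le s(t)-I(t)\le s(t)\int_0^ts(x)g(t-x)\,dx ,
$$
and the mirrored bound holds for $I^*$. Replace $s$ by $\varepsilon s$ in \eqref{means} and expand the exponentials in $W$. As $\varepsilon\to0$,
\begin{multline}\label{cubic}
EN_\infty(\varepsilon s)-EN_\infty(\varepsilon\check s)\\
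=\varepsilon^3\iiint_{x<u<y}s(x)s(u)s(y)\,g(y-x)\big(r(u-x)-r(y-u)\big)\,dx\,du\,dy+O(\varepsilon^4).
\end{multline}
If $g$ has bounded support, the same estimates bound the error by $CT\varepsilon^4$, where $C$ depends only on $r$ and $\sup s$.

\begin{proof}[Proof of Theorem \ref{class}]
Assume (iii). If $g(y-x)\neq0$, then $r$ is constant on $[0,y-x]$, and so $A(x,y)=A^*(x,y)$. Thus $W=0$, and \eqref{tails} gives (i). By \eqref{rate}, (i) implies (ii).

Assume (ii). The reversal of $s_L$ is a translate of $(\check s)_L$, and translation does not change a mean rate. So \eqref{pauses} gives $EN_\infty(s)=EN_\infty(\check s)$ for every $T$ and $s$. The cubic term in \eqref{cubic} then vanishes for all $s$. By polarization,
$$
g(u+v)\big(r(u)-r(v)\big)=0
$$
for almost all $u,v>0$. By right-continuity this holds for all $u,v\ge0$. The choice $v=0$ shows that $r$ takes no values other than $r(0)$ and $1$, which is (iii).
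\end{proof}

\subsection*{A sawtooth without pauses}

We now verify the example announced in Section \ref{periodic}. Let $s(t)$ be the fractional part of $t$. For $\theta,\rho\in(0,1)$ let $r(u)=\theta u$ on $[0,\rho)$ and $r=1$ on $[\rho,\infty)$. Divide \eqref{cubic} by $T$ and let $T\to\infty$ through the integers. This gives
$$
\bar q(\varepsilon s)-\bar q(\varepsilon\check s)=\varepsilon^3\theta D_\theta+O(\varepsilon^4),
$$
where
\begin{align*}
D_\theta&=\iint_{u,v>0,\ u+v<\rho}G(u,v)\,(u-v)\big(1-\theta(u+v)\big)\,du\,dv,\\
G(u,v)&=\int_0^1s(x)s(x+u)s(x+u+v)\,dx .
\end{align*}
The last integrand is a cubic polynomial on each of three intervals. Integrating it, we find for $u+v<1$
$$
G(u,v)-G(v,u)=\tfrac13(u-v)(1-2u-v)(1-u-2v).
$$
With $w=u+v$ and $z=u-v$ it follows that
$$
\lim_{\theta\to0}D_\theta=\frac1{12}\int_0^\rho\!\int_{-w}^wz^2\Big(\big(1-\tfrac32w\big)^2-\tfrac14z^2\Big)dz\,dw=\frac{\rho^4(1-\rho)(5-7\rho)}{360}.
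$$
This is negative for $5/7<\rho<1$. If we take first $\theta$ and then $\varepsilon$ small, the falling sawtooth has the larger mean rate.

\subsection*{The integrate-and-fire neuron}

\begin{proof}[Proof of Theorem \ref{if}]
Assume (iii) and fix a realization of the two Poisson inputs. A \emph{block} is a run of consecutive inputs in which the excitatory ones outnumber the inhibitory ones by at least $K$. A sequence of disjoint blocks is \emph{admissible} if each begins at least $\rho$ after the end of the preceding one. We claim that $N(s_+,s_-)$ is the largest length of an admissible sequence.

Given a spike, consider the inputs from the last departure from state $K$ up to that spike. The barrier at $K$ plays no role during this run, so it is a block. It begins after the preceding refractory period. The spikes thus provide an admissible sequence.

Conversely, a neuron that is not refractory at the start of a block must fire during the block, since the barrier can only cancel inhibitory inputs. Take an admissible sequence. The first spike comes no later than the end of the first block. Suppose that the $i$th spike comes no later than the end of the $i$th block. Then either the next spike precedes block $i+1$, or the neuron is not refractory when that block begins and fires during it. The claim follows by induction.

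Reflection of time maps admissible sequences to admissible sequences. It also maps the Poisson inputs to Poisson inputs with densities $\check s_+,\check s_-$. This proves (i), and (i) implies (ii).

Assume (ii) and use the input $(\varepsilon s,0)$. The first spike occurs at the $K$th Poisson point, so $P(N\ge1)$ is invariant under reversal. Each spike needs $K$ points, so $\sum_{n\ge3}P(N\ge n)=O(\varepsilon^{3K})$. If there are exactly $2K$ points, a second spike occurs precisely when each of the last $K$ is accepted. Therefore
$$
P(N\ge2)=\varepsilon^{2K}\int_{t_1<\dots<t_{2K}}\ \prod_{i=1}^{2K}s(t_i)\prod_{j=K+1}^{2K}r(t_j-t_K)\,dt+O(\varepsilon^{2K+1}).
$$
The leading coefficient must be the same for $\check s$. Reflecting the variables and using \eqref{polar}, we get
$$
\prod_{j=K+1}^{2K}r(t_j-t_K)=\prod_{j=1}^Kr(t_{K+1}-t_j)
$$
almost everywhere. Both sides are right-continuous functions of the gaps $t_{i+1}-t_i$, and $T$ is arbitrary. So the identity holds for all non-negative gaps. Take $t_{K+1}=\dots=t_{2K}=t_K+w$ and let $t_K-t_{K-1}\to\infty$. We obtain $r(w)^K=r(w)$ for all $w\ge0$. Since $K\ge2$, this is (iii).
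\end{proof}

\begin{proof}[Proof of Corollary \ref{delay}]
Let $L$ be the period, and let $M_n$ be the largest length of an admissible sequence in $[0,nL]$. At most one block of a sequence straddles a given time. Hence $EM_n+1$ is subadditive, and $EM_n/(nL)$ converges.

For an arbitrary initial state and age, every spike but the first still provides a block, and every block but the first begins after the initial refractory period. The two arguments above then show that the spike count differs from $M_n$ by at most one. The limit of $EM_n/(nL)$ is therefore the mean rate for every initial condition, and it is invariant under reversal by Theorem \ref{if}. Finally, if $f$ and $h$ are even, reversal sends $(f(t),h(t-\tau))$ to $(f(t),h(t+\tau))$.
\end{proof}

\section*{Appendix 3}

Here we prove Theorem \ref{size}.

\subsection*{The upper bound}

Drive the forward and the backward train by the same marked Poisson points of Section \ref{counts}, both starting at rest. All marks lie in $[\rho_0,\rho_1]$. Let $y_1>\dots>y_m$ be the backward spikes, so that $m$ has the law of $N_\infty(\check s)$. Here $y_1$ is the last Poisson point, and $y_{j+1}$ is the last point $t<y_j$ with $y_j-t\ge\xi(t)$. With $y_{m+1}=-\infty$, the $m$ intervals $(y_{j+1},y_j]$ contain all the Poisson points. Every point $t$ in the $j$th interval satisfies $y_j-t<\xi(t)$.

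Suppose that this interval contains $n\ge2$ forward spikes. Let $d_1>\dots>d_n\ge0$ be their distances from $y_j$, and let $\xi_1,\dots,\xi_n$ be their marks. The forward firing rule gives
$$
d_{l-1}-d_l\ge\xi_l>d_l,\qquad l=2,\dots,n .
$$
Thus $d_{l-1}>2d_l$, and also $d_{n-1}\ge\xi_n\ge\rho_0$. It follows that
$$
2^{n-2}\rho_0\le d_1<\xi_1\le\rho_1 ,
$$
and hence $n\le\kappa$. The forward count is therefore at most $\kappa m$. Exchanging the two directions gives the opposite bound for the same coupling. The bounds for periodic signals follow from \eqref{rate}.

\subsection*{Sharpness}

There is nothing to prove for $\kappa=1$, so let $\kappa\ge2$. Take $T=\rho_1$ and, for large $\lambda$,
$$
s(t)=\lambda^{-1}\e^{\lambda t},\qquad r(u)=\e^{-\lambda(T-u)}\quad\text{for }\rho_0\le u\le\rho_1 .
$$
Consider first the falling stimulus. After the first spike, the age at time $t$ is at most $t$. The firing intensity is then at most $\check s(t)r(t)\le1/\lambda$. Hence
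\begin{equation}\label{falling}
EN_\infty(\check s)\le1+T/\lambda .
\end{equation}

Now consider the rising stimulus. Since $2^{\kappa-2}\rho_0<T$, there are $b>2$ and $d>\rho_0$ with $b^{\kappa-2}d<T$. Put
$$
u_l=T-b^{\kappa-1-l}d\quad(1\le l<\kappa),\qquad u_\kappa=T .
$$
Then $u_1>0$, and for $l<\kappa$
$$
u_{l+1}-u_l>\rho_0,\qquad 2u_{l+1}-u_l-T>0 .
$$
As $\lambda\to\infty$, the first spike occurs before $u_1$ with probability tending to one. Suppose that the $l$th spike occurs by time $u_l$. Until the next spike, the firing intensity at times $t\ge u_l+\rho_0$ is at least
$$
s(t)\,r(t-u_l)=\lambda^{-1}\e^{\lambda(2t-u_l-T)} .
$$
This tends to infinity uniformly on a fixed left neighbourhood of $u_{l+1}$. So the next spike occurs by time $u_{l+1}$ with conditional probability tending to one. By induction $P(N_\infty(s)\ge\kappa)\to1$.

Together with \eqref{falling} and the upper bound, this shows that
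$$
EN_\infty(s)/EN_\infty(\check s)\to\kappa .
$$
By \eqref{pauses}, repeating these stimuli with long pauses gives periodic signals whose ratio of mean rates is arbitrarily close to $\kappa$.\qed

\begin{thebibliography}{99}

\bibitem{ars} D. Aalto, H. M. Reimann, and E. Saksman, Neuronal calculus for the auditory pathway. arXiv:1502.00399 (2015).

\bibitem{deger} M. Deger, M. Helias, S. Cardanobile, F. M. Atay, and S. Rotter, Nonequilibrium dynamics of stochastic point processes with refractoriness. Phys. Rev. E 82 (2010), 021129; arXiv:1002.3798.

\bibitem{gaumond} R. P. Gaumond, C. E. Molnar, and D. O. Kim, Stimulus and recovery dependence of cat cochlear nerve fiber spike discharge probability. J. Neurophysiol. 48 (1982), 856--873.

\bibitem{johnson} D. H. Johnson and A. Swami, The transmission of signals by auditory-nerve fiber discharge patterns. J. Acoust. Soc. Am. 74 (1983), 493--501.

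\bibitem{jsw} J. Justicz, E. R. Scheinerman, and P. M. Winkler, Random intervals. Amer. Math. Monthly 97 (1990), 881--889.

\bibitem{lentz} J. J. Lentz and Y. Shen, Investigating temporal asymmetry using masking period patterns and models of peripheral auditory processing. J. Acoust. Soc. Am. 129 (2011).

\bibitem{massas} R. Massas and M. Margaliot, Gain of entrainment in nonlinear cascades. arXiv:2608.15214 (2026).

\bibitem{neuert} V. Neuert, D. Pressnitzer, R. D. Patterson, and I. M. Winter, The responses of single units in the inferior colliculus of the guinea pig to damped and ramped sinusoids. Hearing Research 159 (2001), 36--52.

\bibitem{page} E. S. Page, Continuous inspection schemes. Biometrika 41 (1954), 100--115.

\bibitem{patterson} R. D. Patterson, The sound of a sinusoid: spectral models. J. Acoust. Soc. Am. 96 (1994), 1409--1418.

\bibitem{pressnitzer} D. Pressnitzer, I. M. Winter, and R. D. Patterson, The responses of single units in the ventral cochlear nucleus of the guinea pig to damped and ramped sinusoids. Hearing Research 149 (2000), 155--166.

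\bibitem{siegmund} D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. Ann. Probab. 4 (1976), 914--924.

\bibitem{stecker} G. C. Stecker and E. R. Hafter, An effect of temporal asymmetry on loudness. J. Acoust. Soc. Am. 107 (2000), 3358--3368.

\bibitem{vannucci} G. Vannucci and M. C. Teich, Effects of rate variation on the counting statistics of dead-time-modified Poisson processes. Opt. Commun. 25 (1978), 267--272.

\end{thebibliography}
\end{document}
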